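\documentclass[10pt,letterpaper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\braket}[2]{\langle #1\vert #2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\bO}{\mathbf{O}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\polylog}{polylog}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{\Large\textbf{On the Complexity of Learning Unitary, Orthogonal\\ and Symplectic Circuits from a Warm Start}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
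The output distributions of random quantum circuits are hard to learn from statistical queries, and orthogonal or symplectic symmetry does not remove this obstacle. A commonly proposed remedy is a warm start. In this work, we determine how much a warm start helps. We consider random brickwork circuits with $m$ gates over the special unitary, special orthogonal or symplectic group, in any fixed lattice dimension, with width and depth at least polylogarithmic in $m$. The learner receives a description of the circuit in which every angle has been randomly perturbed, leaving a fidelity $F$ below a fixed small constant. For any tolerance $\tau\ge 1/\mathrm{poly}(m)$ that is small compared with the target accuracy, we show that the query complexity is
\[
\exp\bigl(m^{1+o(1)}\min\{1,\tau^2/F^2\}\bigr)
\]
up to a factor $O(m)$. There are therefore three phases. Above $F\approx\tau\sqrt m$, a linear number of queries suffices. Below $F\approx\tau$, the complexity is $\exp(m^{1+o(1)})$, as for exhaustive search. In between, it is a stretched exponential whose exponent we identify. The lower bound holds for every loss function and optimizer that accesses the data through such queries.
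\end{abstract}

\tableofcontents

\section{Introduction}
A quantum circuit Born machine is a generative model whose samples are the measurement outcomes of a parameterized circuit. In practice it is trained by estimating averages of bounded functions of the data. The statistical query (SQ) model~\cite{kearns} describes all procedures of this type at once, and it has become a standard tool for identifying obstructions to training. Nietner et al.~\cite{nietner} showed that the output distributions of random circuits are hard to learn in this model. Shaya, Holmes, Hirche and Angrisani~\cite{shaya} then asked whether symmetry offers a way out. They proved that Haar-random orthogonal and symplectic unitaries are just as hard, and pointed to warm starts as a possible remedy.

In this work, we ask how good a warm start has to be. If each of the $m$ gates is known to an accuracy much better than $m^{-1/2}$, the initial circuit already solves the problem. The interesting case is that of a slightly larger error. Every gate is then almost correct, but the state has a small fidelity $F$ with the target, and its output distribution is far from the right one. Existing lower bounds do not apply here, since they give the learner no information about the gates. A bound on the gradients of one loss function does not settle the question either. Large gradients need not lead to the target, and small ones do not exclude a better method.

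We answer the question for all three classical compact groups. With queries of tolerance $\tau$, the complexity is governed by the single number
\begin{equation}\label{eq:chi}
\chi=m\,\min\Bigl\{1,\frac{\tau^2}{F^2}\Bigr\}.
\end{equation}
Every learner needs $\Omega(\exp(\chi/\polylog m))$ queries, and $O(m\exp(m^{\eta}\chi))$ queries suffice for any fixed $\eta>0$. The quantity $\chi$ takes the place of the exponent $2^n\tau^2$ found in Ref.~\cite{shaya} for Haar-random unitaries on $n$ qubits. In particular, we obtain the critical radius of a warm start, including its leading constant.

\paragraph*{Related works.}
For unitary brickwork circuits, Ref.~\cite{nietner} proves SQ lower bounds that are superpolynomial at superlogarithmic depth and exponential in $n$ at linear depth. Related bounds hold for quantum statistical queries~\cite{ahs}, for the classical groups~\cite{shaya}, and for the circular and Gaussian ensembles, including brickwork versions of linear depth~\cite{west}. None of these results allows a warm start. Warm starts have mostly been studied through the variance of a given loss on a small patch of parameter space~\cite{puig,mhiri}; see Refs.~\cite{rudolph,lerch} for the trainability of Born machines. To our knowledge, neither of our two bounds was previously known for any of the three groups.

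Our proofs use several existing ideas. Alternating mixing and active segments, and the response of a circuit to variations of single gates, appear in Li's work on complexity growth~\cite{li1}. Our queries are derivatives of the linear cross-entropy, whose connection to fidelity underlies cross-entropy benchmarking~\cite{arute}. Concentration for products of independent random vectors was studied by Vershynin~\cite{vershynin}, although we need a bound that is proportional to their small mean. Finally, we need fixed moments of amplitudes to converge at polylogarithmic depth. For unitary circuits on a line, stronger statements are known~\cite{laracuente,li2}, also by passing from short to long intervals. For the other two groups, Ref.~\cite{grevink} treats a superblock architecture. We give a proof that covers all the brickwork ensembles considered here.

\paragraph*{Overview of results and proof ideas.}
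Theorem~\ref{thm:main} contains the two bounds, and Corollary~\ref{cor:phases} describes the three phases. Both bounds start from the same observation. When $F\ge1/\mathrm{poly}(m)$, the target state is essentially a superposition of circuits that differ from the warm start in only $\polylog m$ places. These span a space of quasi-polynomial dimension, which is small enough to be controlled with moments of constant order.

For the lower bound, we reveal a vanishing fraction of the gates, chosen to separate the others into small space-time boxes. Up to an isometry, the unknown state then becomes a product state with one factor per box. Every query acts on it as an operator of bounded \emph{Hilbert--Schmidt} norm. As a result its answer concentrates at the scale $F/\sqrt m$ (Theorem~\ref{thm:levy}).

For the upper bound, we show that fluctuations at this same scale determine the target. Even though $F$ is small, the cross-entropy gradient at the warm start is nearly a linear function of the unknown angles (Theorem~\ref{thm:response}). Typical angles with similar gradients then give nearly the same state.

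\paragraph*{Organization of the paper.}
Section~\ref{sec:framework} defines the ensembles and the learning problem. Section~\ref{sec:main} presents the theorems, and Section~\ref{sec:discussion} discusses what they leave open. All proofs are given in Appendix~\ref{app:proofs}.

\section{Framework}\label{sec:framework}
\paragraph*{Notation and ensembles.}
We place $n$ qubits on a rectangular grid of fixed dimension $\nu$ and set $D=2^n$. The edges fall into $2\nu$ layers, according to their direction and the parity of their position in that direction. A \emph{round} applies one gate to every edge, layer after layer. A circuit with $d$ rounds has $m=\Theta(nd)$ gates.

Let $G\in\{SU(D),SO(D),Sp(D/2)\}$. The symplectic group consists of the unitaries with $U^T\Omega U=\Omega$, where $\Omega=iY\otimes\mathbb I$ and $Y$ acts on a corner qubit, called qubit $1$. For $G=SU(D)$ the gate group is $SU(4)$ on every edge, and for $G=SO(D)$ it is $SO(4)$. For $G=Sp(D/2)$ it is $Sp(2)$ on edges containing qubit $1$ and $SO(4)$ elsewhere, following Ref.~\cite{garcia}. In each case all gates belong to $G$. A \emph{random circuit} has independent Haar-random gates.

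We write $\E_x$ for the uniform average over $x\in\{0,1\}^n$, $\psi(x)=\braket{x}{\psi}$ for amplitudes, and $\tr$ for the trace normalized by $\tr\mathbb I=1$. A quantity is \emph{negligible} if it is $m^{-\omega(1)}$.

\paragraph*{Warm starts.}
To each gate $i$ we attach an ordered list of between $1$ and $15$ \emph{generators} $A_a$. These are two-qubit Hermitian operators with $A_a^2=\mathbb I$, such that $e^{-isA_a}$ lies in the gate group for all real $s$. In particular they are traceless. The main example is the Pauli basis of the Lie algebra of the gate group. The total number of generators is $p\in[m,15m]$.

\begin{definition}[Warm start]
Let $\hat g=(\hat g_i)$ be a random circuit, and let $\alpha\sim\mathcal N(0,\theta^2\mathbb I_p)$ be independent of it. The target circuit $U_\alpha$ has gates
\[
g_i=\Bigl(\prod_{a\text{ attached to }i}e^{-i\alpha_aA_a}\Bigr)\hat g_i .
\]
We set $\psi_\alpha=U_\alpha\ket{0^n}$ and $P_\alpha(x)=|\psi_\alpha(x)|^2$, and call $\hat g$ a warm start of radius $\theta$ and fidelity $F=e^{-p\theta^2}$.
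\end{definition}

By Haar invariance, the target is itself a random circuit. Averaging over the angles gives $\E_\alpha\psi_\alpha=\sqrt F\,\psi_0$, so $F$ is the squared mean overlap between the two states.

\paragraph*{Concentration of measure.}
We use two standard inequalities. The first is L\'evy's lemma~\cite[Chapter 5]{meckes}. If $f$ is $L$-Lipschitz in Hilbert--Schmidt distance on one of the three groups in dimension $N\ge4$, then under the Haar measure
\begin{equation}\label{eq:levy}
\Pr[\,|f-\E f|\ge s\,]\le 2e^{-cNs^2/L^2}
\end{equation}
with an absolute constant $c>0$. The second is~\cite[Proposition 2.1]{rio}. For real random variables $X,Y\in L^r$ with $r\ge2$ and $\E[Y\mid X]=0$,
\begin{equation}\label{eq:rio}
\norm{X+Y}_{L^r}^2\le\norm{X}_{L^r}^2+(r-1)\norm{Y}_{L^r}^2 .
\end{equation}

\paragraph*{Learning in the statistical query model.}
The learner knows $\hat g$, $\theta$ and the generators. A query is a function $\phi:\{0,1\}^n\to[-1,1]$, and the oracle may return any number within $\tau$ of $\E_{P_\alpha}\phi$. After at most $q$ adaptive queries, the learner outputs a distribution $Q$. It \emph{$\varepsilon$-learns with probability $\beta$} if, for every such oracle, $d_{TV}(P_\alpha,Q)\le\varepsilon$ with probability at least $\beta$ over $\hat g$, $\alpha$ and its own randomness. As in Refs.~\cite{nietner,shaya}, only queries are counted. We denote the least possible $q$ by $q^*$.

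Let $z$ be a centered Gaussian with $\E|z|^2=1$, real for $G=SO(D)$ and circularly symmetric complex otherwise. Put $M_G=\frac12\E\bigl||z|^2-1\bigr|$. Thus $M_{SO}=\sqrt{2/(\pi e)}$ and $M_{SU}=M_{Sp}=1/e$. This is the limiting distance between a Haar-random Born distribution and the uniform distribution~\cite{nietner,shaya}, so the natural range of accuracies is $\varepsilon<M_G$.

\section{Main theorems}\label{sec:main}
In Theorems~\ref{thm:main}--\ref{thm:response} and Corollary~\ref{cor:phases}, we assume that
\begin{equation}\label{eq:size}
\min\{n,d\}\ge(\log m)^{C_\nu},
\end{equation}
where $C_\nu$ is a large constant depending only on $\nu$. This covers depths from polylogarithmic to stretched exponential in $n$. We also take $m$ large in terms of the parameters that each statement fixes. The constants $c,C>0$ may depend on these parameters and on $\nu$, but not on the generators.

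\paragraph*{Average-case complexity of learning from a warm start.}
Our main result bounds the query complexity from both sides in terms of $\chi$, defined in Equation~\eqref{eq:chi}. The restriction $F\le F_0$ in the lower bound excludes the case in which the warm start is already a solution.

\begin{theorem}[Query complexity]\label{thm:main}
Fix $\varepsilon\in(0,M_G)$, $\beta\in(0,1)$ and $\kappa,\eta>0$. There is a constant $F_0>0$ such that the following holds for $m^{-\kappa}\le\tau\le\varepsilon/8$.

\smallskip\noindent\textbf{(i)} If $F\le F_0$, every algorithm that $\varepsilon$-learns with probability $\beta$ uses
\[
q\ge c\,\exp\bigl(\chi/(\log m)^{C_\nu}\bigr)
\]
queries.

\smallskip\noindent\textbf{(ii)} For every $F$, there is an algorithm that $\varepsilon$-learns with probability $1-o(1)$ from
\[
q\le C\,m\,\exp(m^\eta\chi)
\]
non-adaptive queries. It outputs a circuit with the same architecture and gate groups as the target.
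\end{theorem}

Since $\eta$ is arbitrary, substituting powers of $m$ gives the phase diagram.

\begin{corollary}[Three phases]\label{cor:phases}
Fix $\varepsilon\in(0,M_G)$, $\beta\in(0,1)$ and $u,v>0$. Let $\tau=m^{-u}$ and $F=m^{-v}$. Then
\[
q^*=\begin{cases}
O(m) & \text{if } v<u-\tfrac12,\\[2pt]
\exp\bigl(m^{1-2(u-v)+o(1)}\bigr) & \text{if } u-\tfrac12<v<u,\\[2pt]
\exp\bigl(m^{1+o(1)}\bigr) & \text{if } v\ge u .
\end{cases}
\]
\end{corollary}

For $u>\frac12$, the critical radius is therefore
\[
\theta_c=\sqrt{\frac{(u-\frac12)\log m}{p}} .
\]
At radius $0.99\,\theta_c$, linearly many queries suffice. At radius $1.01\,\theta_c$, every learner needs $\exp(m^{\Omega(1)})$ queries. A further constant factor in the radius raises this to $\exp(m^{1-o(1)})$, although the typical error in an angle is still only $O(\sqrt{\log m/m})$. The group enters $\theta_c$ only through the number of angles $p$.

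\paragraph*{Concentration around a warm start.}
The lower bound comes from an analogue of L\'evy's lemma for the distribution of the target given the warm start. It involves a fixed set $S\subset\{1,\dots,p\}$, constructed in Appendix~\ref{app:boxes}. This set consists of all angles of certain gates, and it omits only a fraction $O(\log^{-5}m)$ of the angles.

\begin{theorem}[Concentration]\label{thm:levy}
Fix $\kappa>0$ and let $F,\tau\ge m^{-\kappa}$. Set $\alpha_a=0$ for $a\notin S$. For all $\hat g$ outside an event of negligible probability, there is a set $\mathcal R$ of angles, whose complement has negligible probability, with the following property. For every query $\phi$ there is a number $v(\phi)$ such that
\[
\Pr_\alpha\bigl[\alpha\in\mathcal R\text{ and }|\E_{P_\alpha}\phi-v(\phi)|>\tau\bigr]\le C\exp\bigl(-\chi/(\log m)^{C_\nu}\bigr).
\]
\end{theorem}

\paragraph*{Linear response.}
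The upper bound uses the following quantities, which depend only on the warm start:
\[
\phi_j(x)=D\,\partial_jP_\alpha(x)\big|_{\alpha=0},\qquad
\K_{aj}=\re\braket{\partial_a\psi_\alpha}{\partial_j\psi_\alpha}\big|_{\alpha=0}.
\]
The numbers $\E_{P_\alpha}\phi_j$ form the gradient of the linear cross-entropy at the warm start. Put $c_G=4$ for $SO(D)$ and $c_G=2$ otherwise.

\begin{theorem}[Linear response]\label{thm:response}
Fix $\kappa>0$ and let $F\ge m^{-\kappa}$, with all $p$ angles perturbed. With probability $1-o(1)$ over $\hat g$ and $\alpha$,
\begin{equation}\label{eq:response}
\sum_{j\in S}\bigl|\E_{P_\alpha}\phi_j-c_GF\,(\K\alpha)_j\bigr|^2\le\frac{F^2}{\log^6m}.
\end{equation}
\end{theorem}

Here $\norm{\alpha}^2$ can be of order $\log m$, so $P_\alpha$ is far from its first-order Taylor approximation. The theorem says that the net effect of all higher orders on the gradient is the scalar $F$.

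\paragraph*{Gaussian integration.}
Both results rely on replacing amplitudes by Gaussian variables. Ref.~\cite{shaya} does this for Haar-random states, and we need a version for circuits of small depth. Let $Z(u)=\sum_xz_xu(x)$, where the $z_x$ are independent copies of $z$.

\begin{theorem}[Gaussian integration at finite depth]\label{thm:gauss}
Fix $t\ge1$. Let $W$ be a random circuit with $r\ge C\log^2n$ rounds, and let $u_1,\dots,u_{2t}$ be unit vectors, real if $G=SO(D)$. Then
\[
\E_W\Bigl|\E_x\prod_{i=1}^tD\,\bra{x}W\ket{u_i}\overline{\bra{x}W\ket{u_{t+i}}}-\E\prod_{i=1}^tZ(u_i)\overline{Z(u_{t+i})}\Bigr|^2\le Ce^{-c\min\{r,n\}}.
\]
\end{theorem}

\section{Discussion and future work}\label{sec:discussion}
A warm start does overcome the SQ hardness of Born distributions, but only when its fidelity exceeds roughly $\tau\sqrt m$. With the usual correspondence between a tolerance $\tau$ and $\tau^{-2}$ shots, this amounts to about $m/F^2$ shots per estimate. Increasing the shot budget by a polynomial factor changes the critical radius only by a constant factor. Orthogonal and symplectic circuits obey the same law as unitary ones.

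Several questions remain. Our algorithm is economical in queries but not in time, since it evaluates amplitudes and searches over angles. We do not know whether the first phase admits an efficient learner. It would also be desirable to remove the factors $m^\eta$ and $\polylog m$ from the exponents, and so resolve the critical window. Finally, our warm starts have independent errors, and our queries are diagonal in the computational basis. Data-dependent initializations and quantum statistical queries may have different thresholds.

\appendix
\section{Proofs}\label{app:proofs}
\subsection{Preliminaries}
\noindent\textbf{Scales.}
We set
\[
\lambda=\log m,\qquad \ell=\lceil\lambda^3\rceil,\qquad R=\lceil\lambda^5\rceil,\qquad h=(\ell+2)R,\qquad \rho=10h .
\]
The symbol $\delta$ denotes a bound of the form $Ce^{-cR}$, and $\polylog m$ denotes $C\lambda^k$ with $k$ depending only on $\nu$. Constants may change from line to line and may depend on a fixed moment order $t$. By Equation~\eqref{eq:size}, $n$ and $d$ exceed all the powers of $\lambda$ that we need. Until Appendix~\ref{app:main} we assume $F\ge m^{-\kappa}$, so that $p\theta^2\le\kappa\lambda$.

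\smallskip\noindent\textbf{Expansion in insertions.}
For $I\subset\{1,\dots,p\}$, obtain $U_I\in G$ from $U_\alpha$ by replacing $e^{-i\alpha_aA_a}$ with $-iA_a$ for $a\in I$, and with the identity otherwise. Put $\psi_I=U_I\ket{0^n}$, and abbreviate $\{a\}$ to $a$ in subscripts. Then
\begin{equation}\label{eq:expand}
\psi_\alpha=\sum_Ic_I(\alpha)\psi_I,\qquad c_I(\alpha)=\prod_{a\in I}\sin\alpha_a\prod_{a\notin I}\cos\alpha_a .
\end{equation}
In particular $\phi_j=2D\re(\overline{\psi_\emptyset}\psi_j)$ and $\K_{aj}=\re\braket{\psi_a}{\psi_j}$. We have $\sum_Ic_I^2=1$, and distinct $c_I$ are orthogonal because the angles are independent and symmetric. Hence, for any unit vectors $v_I$,
\begin{equation}\label{eq:trunc}
\E_\alpha\Bigl\lVert\sum_{|I|>\ell}c_Iv_I\Bigr\rVert^2=\sum_{|I|>\ell}\E c_I^2\le e^{-\ell}\prod_a\E(1+2\sin^2\alpha_a)\le e^{2\kappa\lambda-\ell}.
\end{equation}
The number of sets with $|I|\le\ell$ is $N=e^{O(\lambda^4)}$. Thus $N^C\delta^c$ is negligible for any constants $c,C>0$.

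\smallskip\noindent\textbf{Pairings.}
Let $\pi(U)=U^{\otimes t}\otimes\overline U^{\otimes t}$. A factor $U$ and a factor $\overline U$ together fix $\sum_x\ket{xx}$. Two factors of the same type fix $\sum_x\ket{xx}$ in the orthogonal case and $\sum_{x,y}\Omega_{xy}\ket{xy}$ in the symplectic case. A pairing $\sigma$ of the $2t$ factors therefore defines an invariant unit vector $\ket\sigma$, up to sign. For $SU(D)$ we allow only pairs of opposite type.

By the first fundamental theorem of invariant theory~\cite[Chapter 5]{goodman}, these vectors span the invariants when $D>2t$. Each $\ket\sigma$ is a tensor product over the qubits. On every qubit other than qubit $1$, distinct pairings have overlap at most $1/2$. Their Gram matrix is therefore $\mathbb I+O(1/D)$, and the projector onto the invariants is
\begin{equation}\label{eq:proj}
\Pi=\sum_{\sigma,\sigma'}\bigl(\mathbf 1[\sigma=\sigma']+O(1/D)\bigr)\ket\sigma\bra{\sigma'} .
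\end{equation}
For unit vectors $\mathbf u=(u_1,\dots,u_{2t})$, put
\[
v(\mathbf u)=D^{t/2}\,u_1\otimes\dots\otimes u_t\otimes\overline{u_{t+1}}\otimes\dots\otimes\overline{u_{2t}},\qquad \sigma(\mathbf u)=\braket{\sigma}{v(\mathbf u)}.
\]
The number $\sigma(\mathbf u)$ has one factor for each pair. Up to conjugation, this factor is $\braket{u_i}{u_k}$, $u_i^Tu_k$ or $u_i^T\Omega u_k$, so its modulus is at most one.

\smallskip\noindent\textbf{Tensorization.}
We use the following elementary fact twice.

\begin{lemma}\label{lem:tensor}
Let $r\ge2$, and let $Y,Y'$ be independent random vectors. Suppose that $\norm{\langle w,Y\rangle}_{L^r}^2\le\langle w,Qw\rangle$ and $\norm{\langle w,Y'\rangle}_{L^r}^2\le\langle w,Q'w\rangle$ for all $w$, where $Q,Q'\succeq0$. Then $\norm{\langle w,Y\otimes Y'\rangle}_{L^r}^2\le\langle w,(Q\otimes Q')w\rangle$ for all $w$.
\end{lemma}
\begin{proof}
Write $w=\sum_iw_i\otimes e_i$, where the $e_i$ are orthonormal eigenvectors of $Q'$ with eigenvalues $q_i$. Integrating first over $Y'$ bounds the left side by $\norm{\sum_iq_i|\langle w_i,Y\rangle|^2}_{L^{r/2}}$. By the triangle inequality, this is at most $\sum_iq_i\langle w_i,Qw_i\rangle$.
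\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}
Order the qubits along a Hamiltonian path of the grid starting at qubit $1$. For an interval $\Lambda$ of this path with $|\Lambda|\ge2$, the gate groups on its path edges generate a group $G_\Lambda$. It equals $SU(2^{|\Lambda|})$ in the unitary case, $Sp(2^{|\Lambda|-1})$ in the symplectic case if $1\in\Lambda$, and $SO(2^{|\Lambda|})$ otherwise; see Ref.~\cite{wiersema} and~\cite[Theorem 1]{garcia}. For a single qubit, let $G_\Lambda$ be trivial.

Let $\Pi_\Lambda$ be the Haar average of $\pi$ over $G_\Lambda$, and define $\Pi_e$ likewise for the gate group of an edge $e$. These are orthogonal projectors. Put $H_\Lambda=\sum_e(\mathbb I-\Pi_e)$, summed over path edges in $\Lambda$, and write $H$ when $\Lambda$ is the whole path. The average of $\pi$ over one round is an ordered product $T=\prod_e\Pi_e$ over all grid edges. It satisfies $T\Pi=\Pi T=\Pi$.

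We first obtain a spectral gap by the method of Refs.~\cite{fnw,bhh}.

\begin{lemma}\label{lem:gap}
There is $\gamma=\gamma(t)>0$ such that $H_\Lambda\succeq\gamma(\mathbb I-\Pi_\Lambda)$ for every interval $\Lambda$.
\end{lemma}
\begin{proof}
Let $k$ be a large constant. Intervals of length at most $4k$ come in finitely many types, so they satisfy the claim with some $\gamma_0>0$. Divide a longer interval into consecutive blocks $\Lambda_i$ with lengths in $[k,2k]$. Equation~\eqref{eq:proj}, applied to intervals, and the product form of the pairings give
\[
\norm{\Pi_{\Lambda_{i}\Lambda_{i+1}}\Pi_{\Lambda_{i+1}\Lambda_{i+2}}-\Pi_{\Lambda_{i}\Lambda_{i+1}\Lambda_{i+2}}}\le C2^{-k}\le\tfrac14 .
\]
Indeed, terms with two distinct pairings are suppressed by their overlap on the middle block.

Set $Q_i=\mathbb I-\Pi_{\Lambda_i\Lambda_{i+1}}$. By the two-projector inequality~\cite[Lemma 6.3]{fnw}, the last bound implies $Q_iQ_{i+1}+Q_{i+1}Q_i\succeq-\frac14(Q_i+Q_{i+1})$. All other pairs commute. Therefore $(\sum_iQ_i)^2\succeq\frac12\sum_iQ_i$, and so $2H_\Lambda\succeq\gamma_0\sum_iQ_i\succeq\frac{\gamma_0}2(\mathbb I-\Pi_\Lambda)$.
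\end{proof}

The next statement is an extensive form of the detectability lemma~\cite{aav}.

\begin{lemma}\label{lem:energy}
If $Tv\ne0$, then
\[
\frac{\langle Tv,HTv\rangle}{\norm{Tv}^2}\le C\log\frac{\norm v^2}{\norm{Tv}^2}.
\]
Consequently $\norm{T-\Pi}\le e^{-c}$.
\end{lemma}
\begin{proof}
For an edge $e$, let $T_e$ be the ordered product of the projectors in the backward light cone of its two qubits, within one round. It has at most $C_0$ factors, one of which is $\Pi_e$. When these factors are applied successively to a vector $w$, the squared norms of the increments sum to $\norm w^2-\norm{T_ew}^2$. The projector $Q_e=\mathbb I-\Pi_e$ annihilates one of the intermediate vectors. By Cauchy--Schwarz,
\[
\norm{Q_eT_ew}^2\le C_0\bigl(\norm w^2-\norm{T_ew}^2\bigr).
\]
Thus $(\mathbb I+Q_e/C_0)^{1/2}T_e$ is a contraction.

Partition the edges into a bounded number of classes within which these light cones are disjoint. For one class, $T=T'\prod_eT_e$, where $T'$ is a contraction acting trivially on the qubits of all edges in the class. It follows that
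\[
\bigl\langle Tv,(1+1/C_0)^{\sum_eQ_e}\,Tv\bigr\rangle\le\norm v^2 .
\]
Apply Jensen's inequality and sum over the classes to obtain the first claim. For the second, take $v$ with $\Pi v=0$ and use Lemma~\ref{lem:gap}.
\end{proof}

The vector $v(\mathbf u)$ has exponentially large norm, so the gap alone would require linear depth. The following lemma removes this loss.

\begin{lemma}\label{lem:burn}
For every $\mathbf u$ and $s\ge C\log^2n$, we have $\norm{T^sv(\mathbf u)}\le C$. The same holds with $T^\dagger$ in place of $T$.
\end{lemma}
\begin{proof}
For Haar-random $g\in G_\Lambda$ and any matrix $X$, Equation~\eqref{eq:levy} gives $\norm{\Tr(Xg)}_{L^{2t}}\le C2^{-|\Lambda|/2}\norm X_2$. For a single qubit this bound is trivial. Now partition the path into intervals $\Lambda_1,\dots,\Lambda_k$, and let $g$ be Haar-random in the product of their groups. Lemma~\ref{lem:tensor} gives $\norm{\bra ug\ket u}_{L^{2t}}\le C^kD^{-1/2}$ for every unit vector $u$. By H\"older's inequality,
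\begin{equation}\label{eq:partition}
\norm{\Pi_{\Lambda_1}\cdots\Pi_{\Lambda_k}v(\mathbf u)}^2=\E_g\langle v(\mathbf u),\pi(g)v(\mathbf u)\rangle\le C^k .
\end{equation}
The vector $v_s=T^sv(\mathbf u)$ is an average of vectors $v(\mathbf u')$, so it obeys the same bound. We may assume $v_s\neq0$.

Bisect the path recursively down to single qubits. The projectors $\Pi_\Lambda$ at the nodes of this binary tree commute. On each joint eigenspace, the nodes with $\Pi_\Lambda=0$ form a set of internal nodes that is closed under taking ancestors. There are at most $4^k$ such sets of size $k$. For each of them, the maximal remaining nodes partition the path into $k+1$ intervals. By Equation~\eqref{eq:partition}, the component of $v_s$ on which $\mathcal N=\sum_\Lambda(\mathbb I-\Pi_\Lambda)$ equals $k$ has squared norm at most $C^{k+1}$.

Let $\bar k$ be the expectation of $\mathcal N$ in $v_s/\norm{v_s}$. At least half of the squared norm lies on eigenvalues $k\le2\bar k$. Hence $y_s=\log\norm{v_s}^2$ satisfies $y_s\le C_1(1+\bar k)$. Lemma~\ref{lem:gap}, applied on each level of the tree, gives $\mathcal N\preceq\gamma^{-1}\lceil\log_2n\rceil H$. Lemma~\ref{lem:energy} then yields
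\[
y_s-C_1\le C\log n\,(y_{s-1}-y_s).
\]
Thus $y_s-C_1\le(1-c/\log n)(y_{s-1}-C_1)$. Since $y_0=t\log D$, the claim follows. Taking the adjoint of $T$ only reverses the order of the layers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
We prove a more general formula for later use, and may assume that $n$ is large. Apply Lemma~\ref{lem:burn} at both ends of $T^r$, and the bound on $\norm{T-\Pi}$ in the middle. Together with Equation~\eqref{eq:proj}, this gives
\begin{equation}\label{eq:wick}
\E_W\langle v(\mathbf w),\pi(W)v(\mathbf u)\rangle=\sum_\sigma\overline{\sigma(\mathbf w)}\,\sigma(\mathbf u)+O(e^{-c\min\{r,n\}}).
\end{equation}
Fix $X_1,\dots,X_{2t}\in G$, and let $\mathbf w_x=(X_i^\dagger\ket x)_{i\le 2t}$. Define
\[
Y=\E_x\prod_{i=1}^tD\,\bra{x}X_iW\ket{u_i}\overline{\bra{x}X_{t+i}W\ket{u_{t+i}}},\qquad b_\sigma=\E_x\overline{\sigma(\mathbf w_x)} .
\]
Then $|b_\sigma|\le1$, and $\E Y$ equals $\sum_\sigma b_\sigma\sigma(\mathbf u)$ up to the error in Equation~\eqref{eq:wick}.

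To compute $\E|Y|^2$, use the same equation at order $2t$, with two independent strings $x,y$. The pairings that do not join an $x$-factor to a $y$-factor contribute $|\sum_\sigma b_\sigma\sigma(\mathbf u)|^2$. Every other pairing contains the $(x,y)$ entry of a fixed unitary matrix, whose average modulus is at most $D^{-1/2}$. Consequently
\begin{equation}\label{eq:general}
\E_W\Bigl|Y-\sum_\sigma b_\sigma\sigma(\mathbf u)\Bigr|^2\le Ce^{-c\min\{r,n\}} .
\end{equation}
Suppose that all $X_i$ coincide. Then $b_\sigma=0$ if $\sigma$ contains a symplectic pair, because $w^T\Omega w=0$, and $b_\sigma=1$ otherwise. By Wick's formula, the sum is the Gaussian moment in the theorem.
\end{proof}

\subsection{Factorization of overlaps}\label{app:boxes}
We next show that a stretch of $R$ random rounds decouples the changes made before it from those made after it.

\begin{lemma}\label{lem:factor}
Let $W_1,\dots,W_L$ be independent random circuits with at least $R$ rounds each. Fix unitaries $V_i,V_i'$ and unit vectors $u,u'$. Let $\xi=V_LW_L\cdots V_1W_1u$ and $\xi'=V_L'W_L\cdots V_1'W_1u'$. Then
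\[
\E\Bigl|\braket{\xi}{\xi'}-\braket{u}{u'}\prod_i\tr(V_i^\dagger V_i')\Bigr|^2\le L\delta .
\]
\end{lemma}
\begin{proof}
Averaging over one gate completely depolarizes its two qubits. The subtracted term is therefore the mean of $\braket\xi{\xi'}$, both for random circuits and for Haar-random $W_i\in G$. In the Haar case, step $i$ multiplies the overlap by $\tr(V_i^\dagger V_i')$ in conditional mean. By Equation~\eqref{eq:levy}, it adds a conditional variance of at most $C/D$. The total variance is then at most $CL/D$.

It remains to compare second moments. Take $t=2$. For the crossing pairing, $|\braket\xi{\xi'}|^2=\sigma(\xi,\xi',\xi,\xi')$. Its mean is
\[
\bra\sigma Z_LT^{r_L}\cdots Z_1T^{r_1}\ket{v(u,u',u,u')},\qquad Z_i=V_i\otimes V_i'\otimes\overline{V_i}\otimes\overline{V_i'},
\]
where $r_i\ge R$ is the number of rounds of $W_i$. By Lemmas~\ref{lem:energy} and~\ref{lem:burn}, replacing $T^{r_1}$ with $\Pi$ costs at most $\delta$ and leaves a vector of bounded norm. Each further replacement also costs at most $\delta$. After all replacements we have the Haar value.
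\end{proof}

The \emph{distance} between two indices is the larger of the difference between their rounds and the $\ell^\infty$ distance between their edges. An index is \emph{interior} if it is more than $\rho$ rounds from both ends of the circuit. During one round, the support of an operator grows by at most $2$ in $\ell^\infty$ distance.

\begin{lemma}\label{lem:isolated}
Let $|I\cup J|\le\ell+1$. Suppose that some interior $a\in I\triangle J$ is at distance more than $\rho$ from all other elements of $I\cup J$. Then $\E_{\hat g}|\bra uU_I^\dagger U_J\ket{u'}|^2\le\delta$ for all fixed unit vectors $u,u'$. The same holds if up to $h$ final rounds are removed from both circuits.
\end{lemma}
\begin{proof}
Any $h$ consecutive rounds contain $R$ consecutive rounds without an element of $I\cup J$. Choose such a stretch $W_1$ within the $h$ rounds before $a$, and another, $W_2$, within the $h$ rounds after it. Condition on all other gates.

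The parts $V_1,V_1'$ of the two circuits between $W_1$ and $W_2$ have at most $2h$ rounds. Up to a phase, $V_1^\dagger V_1'$ is a product of conjugated generators, each supported within distance $4h$ of its edge. The conjugate of $A_a$ occurs exactly once, and its support is disjoint from all the others. Hence $\tr(V_1^\dagger V_1')=0$. Now apply Lemma~\ref{lem:factor} with $L=2$.
\end{proof}

\noindent\textbf{The set $S$.}
Skip the first $2\rho+1$ rounds. Then alternate \emph{slabs} of $R^2$ rounds with gaps of $R$ rounds, for as long as more than $2\rho$ rounds remain after the slab. Along each spatial direction, alternate segments of length $10R^3$ with corridors of width $10R^2$, starting with a segment. Products of segments are called \emph{cubes}. A \emph{box} consists of the indices of all gates in one slab whose two qubits lie in one given cube.

Let $S$ be the union of the boxes. Each box has at most $B=\polylog m$ elements, and
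\begin{equation}\label{eq:coverage}
|S^c|\le Cp\Bigl(\frac1R+\frac{\rho+R^2}{d}\Bigr)\le Cp\lambda^{-5}.
\end{equation}

For the rest of this subsection, $\alpha$ is supported on $S$. Let $\tilde A_a$ be $A_a$ conjugated back to the start of its slab by the gates $\hat g_i$. For a box $b$, define the time-ordered product
\[
O_b(\alpha)=\prod_{a\in b}e^{-i\alpha_a\tilde A_a}.
\]
A slab acts as $V(\alpha)=V(0)\prod_bO_b(\alpha)$. Because of the corridors, the operators $O_b$ of one slab have disjoint supports. We regard $O_b$ as a unit vector for the inner product $\tr(X^\dagger Y)$, with norm $\norm\cdot_{\tr}$. Taking the tensor product over all boxes of all slabs, and expanding as in Equation~\eqref{eq:expand}, gives
\[
\bO(\alpha)=\bigotimes_bO_b(\alpha)=\sum_{I\subset S}c_I(\alpha)\bO_I .
\]
Here the $\bO_I$ are unit vectors.

Let $\mathcal V$ be the span of the $\psi_I$ with $I\subset S$ and $|I|\le\ell$. In the orthogonal case all these vectors are real, and we take the real span. Call $\alpha$ \emph{regular} if $\max_a|\alpha_a|\le\theta\lambda$, and if the terms with $|I|>\ell$ contribute norm at most $e^{-\lambda^2}$ to each of $\psi_\alpha$ and $\bO(\alpha)$. Let $\mathcal R$ be the set of regular $\alpha$. By Equation~\eqref{eq:trunc} and the Gaussian tail bound, its complement has negligible probability for every $\hat g$.

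\begin{lemma}\label{lem:model}
Fix $t\ge2$. Outside an event of negligible probability, $\hat g$ has the following properties.

\smallskip\noindent\textbf{(a)} For all $I,J\subset S$ of size at most $\ell$, we have $|\braket{\psi_I}{\psi_J}-\langle\bO_I,\bO_J\rangle|\le\delta$.

\smallskip\noindent\textbf{(b)} For all $s\le t$ and all unit vectors $u_1,\dots,u_{2s}\in\mathcal V$,
\[
\Bigl|\E_x\prod_{i=1}^sD\,u_i(x)\overline{u_{s+i}(x)}-\E\prod_{i=1}^sZ(u_i)\overline{Z(u_{s+i})}\Bigr|\le\delta .
\]

\noindent\textbf{(c)} There is a linear contraction $\Theta$ with values in $\mathcal V$ such that $\norm{\psi_\alpha-\Theta\bO(\alpha)}$ and $|\braket{\psi_\alpha}{\psi_{\alpha'}}-\langle\bO(\alpha),\bO(\alpha')\rangle|$ are negligible, uniformly over $\alpha,\alpha'\in\mathcal R$.
\end{lemma}
\begin{proof}
For (a), condition on the slabs and apply Lemma~\ref{lem:factor}. The product of traces equals $\langle\bO_I,\bO_J\rangle$. Then use Markov's inequality and a union bound over at most $N^2$ pairs.

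For (b), let $W$ be the part of the circuit after the last slab. The space $W^\dagger\mathcal V$ is independent of $W$ and has dimension at most $N$. Apply Theorem~\ref{thm:gauss}, Markov's inequality and a union bound to all tuples from an orthonormal basis of this space. Expanding arbitrary unit vectors in the basis increases the error by a factor of at most $N^t$.

For (c), let $\Psi$ and $\mathcal O$ be the matrices with columns $\psi_I$ and $\bO_I$, where $I\subset S$ and $|I|\le\ell$. Write their polar decompositions as $\Psi=U|\Psi|$ and $\mathcal O=U'|\mathcal O|$, and set $\Theta=UU'^\dagger$. By (a),
\[
\norm{\Psi-\Theta\mathcal O}\le\bigl\lVert|\Psi|-|\mathcal O|\bigr\rVert\le\norm{\Psi^\dagger\Psi-\mathcal O^\dagger\mathcal O}^{1/2}\le(N\delta)^{1/2}.
\]
Both claims now follow from $\sum_Ic_I^2=1$ and regularity.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:levy}}
We begin with a concentration inequality for product vectors. Its essential feature is the prefactor $\mu$, the norm of the mean.

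\begin{lemma}\label{lem:product}
Let $X_1,\dots,X_L$ be independent random unit vectors in real Euclidean spaces, each within distance $s$ of a fixed vector. Put $\mu=\prod_b\norm{\E X_b}$ and $\varsigma=s^2+Ls^4$. For $f=\langle w,X_1\otimes\dots\otimes X_L\rangle$ and $2\le r\le c/\varsigma$,
\[
\norm{f-\E f}_{L^r}\le C\mu\sqrt{r\varsigma}\,\norm w .
\]
\end{lemma}
\begin{proof}
Write $X_b=\bar X_b+\xi_b$ with $\bar X_b=\E X_b$, so that $\norm{\xi_b}\le2s$. Since $\norm{X_b}=1$,
\[
\norm{\bar X_b}^2=1-\E\norm{\xi_b}^2\ge\tfrac12,\qquad
2\langle\bar X_b,\xi_b\rangle=\E\norm{\xi_b}^2-\norm{\xi_b}^2 .
\]
Thus $Y_b=X_b/\norm{\bar X_b}$ has the form $e_b+\xi_b'$, where $e_b$ is a fixed unit vector, $\E\xi_b'=0$, $\norm{\xi_b'}\le3s$ and $|\langle e_b,\xi_b'\rangle|\le4s^2$. Let $P_b$ project onto $e_b$, and set
\[
Q_b=(1+32rs^4)P_b+18rs^2(\mathbb I-P_b).
\]
For every $u$ we have $r\langle u,\xi_b'\rangle^2\le\langle u,(Q_b-P_b)u\rangle$. By Equation~\eqref{eq:rio}, also $\norm{\langle u,Y_b\rangle}_{L^r}^2\le\langle u,Q_bu\rangle$.

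The martingale differences of $f/\mu$ are $\langle w,Y_1\otimes\dots\otimes Y_{b-1}\otimes\xi_b'\otimes e_{b+1}\otimes\dots\otimes e_L\rangle$. Equation~\eqref{eq:rio} and Lemma~\ref{lem:tensor} give
\begin{align*}
\mu^{-2}\norm{f-\E f}_{L^r}^2
&\le\sum_b\bigl\langle w,\bigl(Q_1\otimes\dots\otimes Q_{b-1}\otimes(Q_b-P_b)\otimes P_{b+1}\otimes\dots\otimes P_L\bigr)w\bigr\rangle\\
&=\Bigl\langle w,\Bigl(\bigotimes_bQ_b-\bigotimes_bP_b\Bigr)w\Bigr\rangle .
\end{align*}
On $\bigotimes_be_b$, the last operator has eigenvalue $(1+32rs^4)^L-1$. Since $18rs^2\le1$, its other eigenvalues are at most $18rs^2(1+32rs^4)^L$. Both quantities are at most $Cr\varsigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:levy}]
Fix $\hat g$ as in Lemma~\ref{lem:model}, and fix a query $\phi$. Let $M_0$ be the compression to $\mathcal V$ of the diagonal operator with entries $\phi(x)-\E_x\phi$. In an orthonormal basis $(e_i)$ of $\mathcal V$,
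\[
(M_0)_{ik}=\E_x[\phi\,r_{ik}],\qquad r_{ik}(x)=D\,\overline{e_i(x)}e_k(x)-\mathbf 1[i=k].
\]
By Lemma~\ref{lem:model}(b), the Gram matrix of the functions $r_{ik}$ is entrywise within $\delta$ of the identity. In the orthogonal case it is instead within $\delta$ of the identity plus the permutation $(i,k)\mapsto(k,i)$. Its operator norm is at most $2+N^2\delta\le3$, so $\norm{M_0}_2^2\le3\,\E_x\phi^2\le3$.

Put $M=\Theta^\dagger M_0\Theta$, and let $X_b$ be the rank-one projector onto the vector $O_b(\alpha)$. Then $\norm M_2^2\le3$. By Lemma~\ref{lem:model}(c), for regular $\alpha$ the value $\E_{P_\alpha}\phi$ differs negligibly from
\[
\E_x\phi+f(\alpha),\qquad f(\alpha)=\Tr\Bigl(M\bigotimes_bX_b\Bigr).
\]

Condition on $\max_a|\alpha_a|\le\theta\lambda$, an event containing $\mathcal R$. The angles remain independent and symmetric, and their variance $\theta'^2$ has $1-\theta'^2/\theta^2$ negligible. The $X_b$ are independent unit vectors in real spaces of Hermitian operators. Each lies within $s=2B\theta\lambda$ of its value at $\alpha=0$. There are $L\le p$ boxes, so $\varsigma\le(\polylog m)/m$.

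To compute $\mu$, take an independent copy $\alpha'$. The traceless part of $O_b(\alpha)^\dagger O_b(\alpha')$ is $i\sum_{a\in b}(\alpha_a-\alpha_a')\tilde A_a+O(s^2)$. As $\norm{\tilde A_a}_{\tr}=1$,
\[
\norm{\E X_b}_2^2=\E\bigl|\tr\bigl(O_b(\alpha)^\dagger O_b(\alpha')\bigr)\bigr|^2=1-2|b|\theta'^2+O(s^3).
\]
Since $Ls^3=o(1)$ and $\theta^2|S^c|=o(1)$, we obtain
\begin{equation}\label{eq:mu}
\mu^2=\E|\langle\bO(\alpha),\bO(\alpha')\rangle|^2\le2F^2 .
\end{equation}

Set $v(\phi)=\E_x\phi+\E f$ and $r=c\min\{1,\tau^2/F^2\}/\varsigma$, with $c$ small. If $r\ge2$, Lemma~\ref{lem:product} and Markov's inequality give $\Pr[|f-\E f|>\tau/2]\le e^{-r}$. If $r<2$, this probability is trivially at most $e^{2-r}$. The negligible error above is less than $\tau/2$, and $r\ge\chi/(\log m)^{C_\nu}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:response}}
All angles are now perturbed. For $j\in S$, Equation~\eqref{eq:expand} gives
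\[
\E_{P_\alpha}\phi_j=\sum_{I,J}c_Ic_J\,\Gamma_j(I,J),\qquad
\Gamma_j(I,J)=\sum_x\overline{\psi_I(x)}\psi_J(x)\phi_j(x).
\]
Each $U_I$ is a random circuit. By H\"older's inequality and Equation~\eqref{eq:wick}, we therefore have $\E|\Gamma_j(I,J)|^2\le C$ for all $I,J$.

Join two indices when their distance is at most $\rho$. Add a vertex $j^*$ joined to every index within distance $\rho$ of $j$, including $j$ itself. This graph has maximum degree $\Delta=\polylog m$. Call a set of indices $\mathcal A$ \emph{linked} if, in the graph induced on $\mathcal A\cup\{j^*\}$, neither $j^*$ nor any interior index is isolated.

\begin{lemma}\label{lem:linked}
Let $|I\cup J|\le\ell$. If $I\cup J$ is not linked, or if $I=J$ is a singleton, then $\E|\Gamma_j(I,J)|^2\le\delta$. Moreover, for every index $a$,
\[
\E\bigl|\Gamma_j(\{a\},\emptyset)+\Gamma_j(\emptyset,\{a\})-c_G\K_{ja}\bigr|^2\le\delta .
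\]
\end{lemma}
\begin{proof}
Among the last $h$ rounds, choose a stretch $W$ of $R$ rounds without insertions. Condition on the other gates and apply Equation~\eqref{eq:general} with $t=2$. Here the $u_i$ are the states before $W$, and the $X_i$ are the remaining parts of the circuits.

Up to mean square error $\delta$, this expresses $\Gamma_j(I,J)$ as a bounded combination of products of two overlaps. The products correspond to the ways of pairing the four sets $I,J,\emptyset,\{j\}$. Each overlap has the form treated in Lemma~\ref{lem:isolated}. This includes orthogonal pairs, since the vectors are real, and symplectic pairs, since $U^T\Omega=\Omega U^\dagger$. It suffices to find one overlap in each product to which that lemma applies.

If $\{j\}$ is paired with $\emptyset$, the lemma applies to $j$. Otherwise one of $I,J$ is paired with $\{j\}$ and the other with $\emptyset$. There are three cases.
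\begin{itemize}
\item If $j^*$ is isolated, the lemma applies to $j$.
\item If an interior $a\in I\cup J$ is isolated, it applies to $a$.
\item If $I=J=\{a\}$ and $a$ is within distance $\rho$ of $j$, then $a$ is interior, and it applies to the pair $\{a\},\emptyset$.
\end{itemize}
This proves the first claim.

For the second, suppose first that $a$ is farther than $\rho$ from $j$. Then all three terms are small, by the first claim and Lemma~\ref{lem:isolated}. Otherwise both indices precede $W$, and all $X_i$ coincide. The sum of the first two terms is $\E_x\phi_a\phi_j$, which up to mean square error $\delta$ equals
\[
4\,\E\bigl[\re\bigl(\overline{Z(\psi_\emptyset)}Z(\psi_a)\bigr)\re\bigl(\overline{Z(\psi_\emptyset)}Z(\psi_j)\bigr)\bigr]=c_G\K_{ja}+O(|\braket{\psi_\emptyset}{\psi_j}|).
\]
Lemma~\ref{lem:isolated} bounds the last term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:response}]
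For one angle and any complex $x_0,\dots,x_3$, separating even and odd terms gives
\begin{align*}
&\E\bigl|x_0\cos^2\alpha_a+(x_1+x_2)\cos\alpha_a\sin\alpha_a+x_3\sin^2\alpha_a\bigr|^2\\
&\qquad\le(1+\tfrac1p)\,\E[\cos^4\alpha_a]\,|x_0|^2+2\theta^2(|x_1|^2+|x_2|^2)+3(1+p)\theta^4|x_3|^2 .
\end{align*}
This is an inequality between positive semidefinite matrices, so it can be tensored over $a$. Since $\E\cos^4\alpha_a=1-2\theta^2+O(\theta^4)$, we obtain, for any coefficients $x_{IJ}$,
\begin{equation}\label{eq:bilinear}
\E_\alpha\Bigl|\sum_{I,J}c_Ic_Jx_{IJ}\Bigr|^2\le CF^2\sum_{I,J}(w/3)^{|I\cup J|}|x_{IJ}|^2,\qquad w=\frac{C\lambda^2}{m}.
\end{equation}

Apply this to the remainder $e_j=\E_{P_\alpha}\phi_j-c_G\sum_ac_\emptyset c_a\K_{ja}$, dividing the coefficient of $c_\emptyset c_a$ equally between $(\{a\},\emptyset)$ and $(\emptyset,\{a\})$. A set $\mathcal A$ is the union of $3^{|\mathcal A|}$ pairs $(I,J)$. Averaging over $\hat g$ and using Lemma~\ref{lem:linked}, we find
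\[
\E|e_j|^2\le CF^2\Bigl(\delta e^{pw}+\sum_{s>\ell}\frac{(pw)^s}{s!}+\sum_{\mathcal A\text{ linked},\ |\mathcal A|\ge2}w^{|\mathcal A|}\Bigr).
\]
The first two terms in parentheses are negligible, because $pw=O(\lambda^2)$.

To bound the third, note that at most $\Delta^{2s}$ connected sets of size $s+1$ contain a given vertex, as one sees by walking around a spanning tree. Put $x=\Delta^2w\le(\polylog m)/m$. The components of $j^*$ with $s\geq1$ further vertices have total weight at most $x^s$. Every other component is either a single non-interior index or has at least two vertices. These components have total weight at most
\[
y=\frac{C\rho}{d}\,pw+2pwx\le\frac{\polylog m}{d}.
\]
If $|\mathcal A|\ge2$, then either $s\ge2$ or there is another component. The third term is therefore at most $2x^2e^y+x(e^y-1)\le Cx(x+y)$. Summing over $j$ gives
\[
\sum_{j\in S}\E|e_j|^2\le F^2\,\frac{\polylog m}{d}\le F^2\lambda^{-8}.
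\]
Hence $\sum_{j\in S}|e_j|^2\le F^2\lambda^{-7}$ with probability $1-o(1)$.

Finally, with probability $1-o(1)$ we have $\max_a|\alpha_a|\le\theta\lambda$ and $|\norm\alpha^2-p\theta^2|\le m^{-1/3}$. On this event,
\[
c_\emptyset c_a=c_\emptyset^2\tan\alpha_a=F\alpha_a\bigl(1+O(m^{-1/3})\bigr)
\]
for every $a$. By Lemma~\ref{lem:isolated}, $\sum_a|\K_{ja}|\le\Delta+1$ for all $j\in S$, except with negligible probability. Replacing $c_\emptyset c_a$ by $F\alpha_a$ thus changes the vector $(e_j)_{j\in S}$ by at most $Fm^{-1/3}\polylog m$ in norm. This proves Equation~\eqref{eq:response}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
For the lower bound, we must also exclude that one hypothesis fits many targets. The next lemma does this for the whole range $\varepsilon<M_G$.

\begin{lemma}\label{lem:far}
For every $\varepsilon'<M_G$ there are integers $k,t$ and a number $\zeta>0$ with the following property. Let $P_1,\dots,P_k$ be distributions on $\{0,1\}^n$. Suppose that, for uniform $x$, the joint moments of $DP_1(x),\dots,DP_k(x)$ of degree at most $t$ are within $\zeta$ of those of $k$ independent copies of $|z|^2$. Then no distribution is within total variation distance $\varepsilon'$ of all the $P_i$.
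\end{lemma}
\begin{proof}
The function $y\mapsto\E\min\{|z|^2,y\}$ is concave. At $y=1$ it has value $1-M_G$ and slope $b=\Pr[|z|^2>1]$. For $r\in[0,\infty)^k$, define the continuous function
\[
\Psi(r)=\sup_{y\ge0}\Bigl(\frac1k\sum_i\min\{r_i,y\}-by\Bigr).
\]
It satisfies $0\le\Psi(r)\le\frac1k\sum_ir_i$. If the $r_i$ are independent copies of $|z|^2$, the identity $\min\{r_i,y\}=\int_0^y\mathbf 1[r_i>s]\,ds$ gives
\[
\E\Psi\le1-M_G-b+\frac1{\sqrt k}\int_0^\infty\sqrt{\Pr[|z|^2>s]}\,ds .
\]
Choose $k$ so that the right side is strictly less than $1-\varepsilon'-b$.

This product law is determined by its moments. By the method of moments and uniform integrability, there are $t,\zeta$ for which the hypothesis implies $\E_x\Psi(DP_1,\dots,DP_k)<1-\varepsilon'-b$. For any distribution $Q$ we then have
\[
\frac1k\sum_i\bigl(1-d_{TV}(P_i,Q)\bigr)=\E_x\frac1k\sum_i\min\{DP_i,DQ\}\le\E_x\Psi+b<1-\varepsilon' .\qedhere
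\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
\emph{Reductions.} Suppose that $F<m^{-\kappa}$. Split $\alpha=\alpha'+\alpha''$ into independent Gaussians, with $\alpha'$ corresponding to fidelity $m^{-\kappa}$, and reveal $\alpha''$ to the learner. In each gate, move the factors depending on $\alpha''$ to the right and absorb them into $\hat g_i$. Conditionally on $\alpha''$, this gives an instance of the same problem with conjugated generators. Since $\chi=m$ in both instances, we may assume $F\ge m^{-\kappa}$.

Next, reveal the angles outside $S$ and absorb them into their gates. By Haar invariance, we may assume that these angles vanish.

\emph{The hypothesis.} Fix $\varepsilon'\in(\varepsilon,M_G)$, and take $k,t,\zeta$ from Lemma~\ref{lem:far}. Fix $\hat g$ as in Lemma~\ref{lem:model} and Theorem~\ref{thm:levy}. For a distribution $Q$, let $\mathfrak u$ be the probability that $\alpha$ is regular and $d_{TV}(P_\alpha,Q)\le\varepsilon$, conditionally on $\max_a|\alpha_a|\le\theta\lambda$.

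Draw $k$ independent angle vectors from this conditional law. Suppose that all are regular, and that the vectors $\bO(\alpha)$ have pairwise overlaps below a sufficiently small constant. The corresponding states are negligibly close to unit vectors in $\mathcal V$. By Lemma~\ref{lem:model}(b) and (c), the Born distributions of these unit vectors satisfy the hypothesis of Lemma~\ref{lem:far}. Thus the $k$ targets cannot all be within $\varepsilon$ of $Q$. Equation~\eqref{eq:mu} and Markov's inequality now give $\mathfrak u^k\le CF^2$. Choose $F_0$ so that $\mathfrak u\le\beta/2$ for every $Q$.

\emph{The queries.} We use the standard adversary argument~\cite{kearns,nietner}. The oracle answers $v(\phi)$ whenever this is a valid answer, and answers exactly otherwise. Fix the learner's randomness, and consider its run when all answers are $v(\phi)$. This run produces at most $q$ queries and a hypothesis $Q$, none of which depends on $\alpha$.

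For the learner to succeed, either one of these answers must be invalid, or $Q$ must be within $\varepsilon$ of $P_\alpha$. Theorem~\ref{thm:levy} and a union bound give
\[
\beta\le o(1)+\frac\beta2+Cq\exp\bigl(-\chi/(\log m)^{C_\nu}\bigr).
\]
Rearranging proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Put $T_0=m^{\eta/4}$ and $k=\lceil128\lambda^6T_0^2\,p\,\tau^2/F^2\rceil$.

\emph{The case $k>p$.} Here $m^\eta\chi\ge m^{1+\eta/2}/(128\lambda^6)$, so exhaustive search is affordable. Take a net of each gate group at operator-norm precision $\varepsilon/(4m)$. This gives $e^{O(m\log m)}$ candidate distributions, one of which is within $\varepsilon/4$ of $P_\alpha$. For each pair $P,P'$ of candidates, query the indicator of $\{x:P(x)>P'(x)\}$. Output the candidate whose largest discrepancy from the answers is smallest. This is the minimum distance estimate~\cite[Chapter 6]{devroye}. It is within $2(\varepsilon/4+\tau)$ of the best candidate, and hence within $3\varepsilon/4+2\tau\le\varepsilon$ of $P_\alpha$.

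From now on $k\le p$, which implies $F\ge\tau\ge m^{-\kappa}$.

\emph{Typical angles.} Fix a large constant $t$, and assume that $\hat g$ satisfies Lemma~\ref{lem:model} at order $2t$. Write $|\omega|_\K^2=\omega^T\K\omega$, and let $\alpha_S$ be $\alpha$ with the coordinates outside $S$ set to zero. Call $\alpha$ \emph{typical} if Equation~\eqref{eq:response} holds, $\alpha_S$ is regular, and
\[
\norm\alpha\le\lambda,\qquad|\alpha_{S^c}|_\K\le\lambda^{-1},\qquad\norm{\psi_\alpha-\psi_{\alpha_S}}\le\lambda^{-1},\qquad\E_x(DP_\alpha)^2\le\lambda^2 .
\]
The learner can determine the set of typical angles from $\hat g$.

The matrix $\K$ is positive semidefinite with unit diagonal, and $\E\braket{\psi_{\alpha_S}}{\psi_\alpha}=e^{-\theta^2|S^c|/2}$. The second and third quantities therefore have mean square at most $\theta^2|S^c|=O(\lambda^{-4})$. Also $\E\norm\alpha^2\le\kappa\lambda$, and the last quantity has bounded mean by Theorem~\ref{thm:gauss}. By Markov's inequality and Theorem~\ref{thm:response}, the true $\alpha$ is typical with probability $1-o(1)$.

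\emph{The queries.} Partition $S$ into at most $2p/k$ groups of at most $k$ indices. For each group, take a $\frac12$-net of at most $5^k$ unit vectors $u$ supported on it. For each $u$, clip $\phi_u=\sum_ju_j\phi_j$ to $[-T_0,T_0]$, divide by $T_0$, and query the result. The number of queries is at most $2p\,5^k\le Cm\exp(m^\eta\chi)$.

By Lemma~\ref{lem:model}(a), every $\omega$ supported on $S$ satisfies
\begin{equation}\label{eq:block}
\Bigl\lVert\sum_j\omega_j\psi_j\Bigr\rVert^2=|\omega|_\K^2=\sum_b\Bigl\lVert\sum_{a\in b}\omega_a\tilde A_a\Bigr\rVert_{\tr}^2+O(p\delta\norm\omega^2).
\end{equation}
In particular $\sum_ju_j\psi_j\in\mathcal V$ has squared norm at most $B+1$. Lemma~\ref{lem:model}(b) then gives $\E_x\phi_u^{2t}\le CB^t$. For typical $\alpha$, Cauchy--Schwarz shows that clipping changes $\E_{P_\alpha}\phi_u$ by at most
\[
T_0^{1-t}\,\E_{P_\alpha}|\phi_u|^t\le C\lambda B^{t/2}T_0^{1-t}\le\tau ,
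\]
provided that $(t-1)\eta/4>\kappa$.

Put $y(\alpha)=(\E_{P_\alpha}\phi_j)_{j\in S}$. After multiplication by $T_0$, the answer to each query is within $2T_0\tau$ of $\langle u,y(\alpha)\rangle$. The learner outputs the circuit $U_{\alpha'}$, for any typical $\alpha'$ that agrees with all answers to this accuracy. If the true $\alpha$ is typical, such an $\alpha'$ exists.

\emph{Accuracy.} On each group, the net property bounds the norm of $y(\alpha)-y(\alpha')$ by $8T_0\tau$. Thus
\[
\norm{y(\alpha)-y(\alpha')}^2\le128\,T_0^2\tau^2p/k\le F^2\lambda^{-6}.
\]
Let $\omega=\alpha-\alpha'$. Since both vectors satisfy Equation~\eqref{eq:response}, we get $\norm{(\K\omega)_S}\le2\lambda^{-3}$. Therefore
\[
|\omega_S|_\K^2=\omega_S^T\K\omega-\omega_S^T\K\omega_{S^c}\le4\lambda^{-2}+2\lambda^{-1}|\omega_S|_\K ,
\]
and so $|\omega_S|_\K\le4/\lambda$.

For regular angles, $O_b(\alpha_S)=\mathbb I-i\sum_{a\in b}\alpha_a\tilde A_a+O((B\theta\lambda)^2)$ in operator norm. With Equation~\eqref{eq:block}, this gives
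\[
\sum_b\norm{O_b(\alpha_S)-O_b(\alpha_S')}_{\tr}^2\le2|\omega_S|_\K^2+Cp(B\theta\lambda)^4+o(1)=o(1).
\]
Hence
\[
|\langle\bO(\alpha_S),\bO(\alpha_S')\rangle|\ge\prod_b\Bigl(1-\tfrac12\norm{O_b(\alpha_S)-O_b(\alpha_S')}_{\tr}^2\Bigr)=1-o(1).
\]
Lemma~\ref{lem:model}(c) transfers this bound to $\psi_{\alpha_S}$ and $\psi_{\alpha_S'}$. By typicality, these are within $\lambda^{-1}$ of $\psi_\alpha$ and $\psi_{\alpha'}$. We conclude that
\[
d_{TV}(P_\alpha,P_{\alpha'})\le\sqrt{1-|\braket{\psi_\alpha}{\psi_{\alpha'}}|^2}=o(1)\le\varepsilon .\qedhere
\]
\end{proof}
\end{document}
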